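\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}

\title{Weighted Low Rank Approximation in Almost Linear Time\\ without Repeated Rows or Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted low-rank approximation takes $n\times n$ matrices $A$ and $W$ and seeks $U,V\in\R^{n\times k}$ that minimize $\|W\circ(UV^\top-A)\|_F^2$. Li, Liang, Shi and Song gave a $(1+\epsilon)$-approximation in $n^{1+o(1)}$ time when $W$ has $r$ distinct rows and columns, $W\circ A$ has $n^{o(1)}$ distinct rows and columns, and $k^2r=O(\log n/\log\log n)$. We show that neither matrix has to repeat a row or a column. We only need $W$ to be within a constant factor, entry by entry, of a matrix with $r\times r$ constant blocks, and $k^2r$ may be a small constant times $\log n$. Given a matrix $B$ of rank $n^{o(1)}$ and bounds $W_{i,j}^2(A_{i,j}-B_{i,j})^2\le x_iy_j$, we reach cost $(1+\epsilon)\OPT+\|x\|_1\|y\|_1/N$ in time $(n+N)\cdot n^{o(1)}$. The linear dependence on $N$ is optimal. The earlier regime is a special case with $x=y=0$. We also obtain relative error in almost linear time for every positive semidefinite $A$, under a condition on the diagonal of $W$, and for every bounded instance with $\OPT\ge n$.
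\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

When the entries of a data matrix differ in reliability or importance, it is natural to fit a low-rank model under entrywise weights~\cite{sj03}. This leads to the following problem.

\begin{definition}\label{def:problem}
For $A\in\R^{n\times n}$, $W\in\R_{\ge0}^{n\times n}$ and $1\le k\le n$, let
\[
f(X):=\|W\circ(X-A)\|_F^2,\qquad \OPT:=\inf_{U,V\in\R^{n\times k}}f(UV^\top),
\]
where $\circ$ is the entrywise product. A $(1+\epsilon)$-approximation is a pair $U,V\in\R^{n\times k}$ with $f(UV^\top)\le(1+\epsilon)\OPT$.
\end{definition}

For example, $A$ may be a kernel matrix, and $W$ may be a block mask multiplied by a separate confidence score for each entry. Both matrices are then dense, and typically they have full rank.

The problem is NP-hard already for $k=1$~\cite{gg11}. Razenshteyn, Song and Woodruff~\cite{rsw16} gave approximation schemes for weights with few distinct rows and columns, and for weights of low rank. Their algorithms read the whole input. Li, Liang, Shi and Song~\cite{llss25} reached $n^{1+o(1)}$ time on dense inputs. They assume that $W$ has $r$ distinct rows and columns, that $W\circ A$ has $rp$ distinct rows and columns with $p=n^{o(1)}$, and that $k^2r=O(\log n/\log\log n)$. Such an instance consists of copies of the rows and columns of an $n^{o(1)}\times n^{o(1)}$ instance, and an arbitrarily small perturbation destroys this structure. We therefore ask:
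\begin{center}
\emph{Is almost linear time still possible when $W$ and $W\circ A$ both have full rank?}
\end{center}

We show that it is. Each of the two repetition hypotheses can be replaced by entrywise inequalities.

\begin{definition}[Pattern]\label{def:pattern}
An $(r,\kappa)$-pattern for $W$ consists of partitions $I_1,\dots,I_r$ of the rows and $J_1,\dots,J_r$ of the columns, and a matrix $\Wb\ge0$ that is constant on every block $I_a\times J_b$, such that
\[
W_{i,j}^2\le \Wb_{i,j}^2\le\kappa W_{i,j}^2\qquad\text{for all } i,j.
\]
It is given by $2n$ labels and $r^2$ numbers.
\end{definition}

\begin{definition}[Envelope]\label{def:envelope}
An envelope of rank $\rho\ge1$ consists of a matrix $B$, given as the product of an $n\times\rho$ and a $\rho\times n$ matrix, and vectors $x,y\in\R^n_{\ge0}$, such that
\[
W_{i,j}^2(A_{i,j}-B_{i,j})^2\le x_iy_j\qquad\text{for all } i,j.
\]
Its mass is $\Lambda:=\|x\|_1\|y\|_1$.
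\end{definition}

We access $A$ and $W$ by entry queries and count bit operations on a random access machine. All input numbers are $L$-bit integers divided by a common $L$-bit denominator. The following theorem is proved in Section~\ref{sec:recover}.

\begin{theorem}[Main result]\label{thm:main}
For every $\kappa\ge1$ and $\epsilon\in(0,1/2]$ there is $C=O(\kappa^2\epsilon^{-1}\log^3(\kappa/\epsilon))$ with the following property. Suppose we are given an $(r,\kappa)$-pattern, an envelope of rank $\rho$ and mass $\Lambda$, and an integer $N\ge1$, and let $L\ge\log_2(2nN)$. There is an algorithm that runs in time
\[
\big((n+N)(2kr)^C+2^{Ck^2r}\big)\cdot\poly(\rho,L)
\]
and, with probability at least $0.999$, outputs rational $n\times k$ matrices $U,V$ with
\[
f(UV^\top)\le(1+\epsilon)\OPT+\epsilon\Lambda/N .
\]
If $\OPT=\Lambda=0$, the right side is replaced by $2^{-L}$.

Each of $U,V$ is returned as a product of two matrices with inner dimension at most $(2kr)^C$. Multiplying them out takes $n\cdot2^{Ck^2r}\poly(\rho,L)$ bit operations.
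\end{theorem}

The exception for $\OPT=\Lambda=0$ is needed because the infimum may not be attained. The theorem gives purely relative error as soon as $N\ge\Lambda/\OPT$. Section~\ref{sec:regimes} constructs envelopes for the following cases.

\begin{corollary}[Relative error]\label{cor:regimes}
Fix $\kappa$ and $\epsilon$. There is a constant $c_0>0$ such that the following holds. Suppose that an $(r,\kappa)$-pattern is given, $k^2r\le c_0\log n$, $L=n^{o(1)}$ and $\OPT>0$. With probability at least $0.99$, we can compute a $(1+\epsilon)$-approximation in the following times.
\begin{itemize}
\item {\bf Part 1.} Time $n^{1+o(1)}$, if $A$ agrees on the support of $W$ with a matrix of rank $n^{o(1)}$ given in factored form. This includes the setting of~\cite{llss25}, given the groups of equal rows and columns.
\item {\bf Part 2.} Time $n^{1+o(1)}$, if $A$ is positive semidefinite (PSD) and $W_{i,j}^2\le\beta W_{i,i}W_{j,j}$ for all $i,j$ and a given $\beta=n^{o(1)}$. More generally, we may have $A=B_0\pm G$, where $G$ is PSD and $B_0$ has rank $n^{o(1)}$ and is given in factored form.
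\item {\bf Part 3.} Time $n^{2-\alpha+o(1)}$, if $|W_{i,j}A_{i,j}|\le1$ for all $i,j$ and $\OPT\ge n^{\alpha}$ for a given $\alpha\in(0,1]$.
\item {\bf Part 4.} Time $n^{2+o(1)}$, for every $A$.
\end{itemize}
If $k^2r=o(\log n)$, these times include writing out every entry of $U$ and $V$.
\end{corollary}

Any $W$ with entries in $[1,2]$ has a $(1,4)$-pattern and satisfies the condition in Part~2 with $\beta=4$. A $0/1$ block mask with ones on the diagonal, such as a block causal mask, has $\kappa=\beta=1$. Entrywise products of these two kinds of weights are covered as well.

\paragraph{Comparison with Previous Works.}
We strengthen Theorem~1.2 of~\cite{llss25} in three ways.
\begin{enumerate}
\item The weights may have full rank. The case treated in~\cite{llss25} is $\kappa=1$, and the schemes of~\cite{rsw16} have the rank of $W$, or a larger parameter, in the exponent. We know of no published approximation scheme with output rank $k$ for arbitrary weights in $[1,2]$, even one that reads the whole input.
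\item The matrix $W\circ A$ may have full rank. The case treated in~\cite{llss25} has $\Lambda=0$.
\item The exponent is $O(k^2r)$ for fixed $\kappa$ and $\epsilon$. The bound derived in the proof of~\cite[Theorem~6.1]{llss25} is $n^{1+\gamma}p\cdot 2^{\wt O(k^2r/\epsilon)}$ for $n^\gamma$-bit entries. The range of $k^2r$ thus grows from $O(\log n/\log\log n)$ to $o(\log n)$, and to $c_0\log n$ if $U$ and $V$ stay in product form. Exponential dependence on $r$ is necessary under the hardness assumption of~\cite{rsw16}.
\end{enumerate}
The access model is left implicit in~\cite{llss25}, where the proof uses the groups of equal rows and columns. We regard these groups as part of the input. Without side information, $\Omega(n^2)$ queries are needed even for $r=1$ and $p=2$ (Theorem~\ref{thm:lower}).

We keep the idea of~\cite{rsw16} of describing a solution by few real variables and calling a polynomial system solver. That paper introduces variables for each weight row in a spanning set, which is too many when $W$ has full rank. We instead run a constant number of stochastic gradient steps symbolically. All rows of one class share a preconditioner and $O(kr)$ sampled columns, and the individual weights appear only in the coefficients. The columns should be drawn by the leverage scores of an unknown good solution. We prove that some near-optimal solution has leverage scores dominated by a distribution that the envelope lets us sample.

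\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:warmup} gives a constant-factor parametrization and the descent step. Section~\ref{sec:opt} bounds a positive optimum from below. Section~\ref{sec:columns} shows how to sample the columns, and Section~\ref{sec:recover} proves Theorem~\ref{thm:main}. Section~\ref{sec:regimes} proves Corollary~\ref{cor:regimes} and the query lower bound. We conclude in Section~\ref{sec:conclusion}.

\section{RELATED WORK}\label{sec:related}

\subsection{Weighted Low Rank Approximation}
The approach of~\cite{rsw16} was extended to regularized objectives in~\cite{bwz19}. Other provable algorithms relax the problem. Those of~\cite{brw21,mmw21} allow larger rank and additive error, and that of~\cite{wy24} returns a compactly stored matrix that need not have low rank. Alternating minimization has been analyzed under incoherence and spectral assumptions~\cite{llr16,syyz25}.

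\subsection{Sublinear Time Low Rank Approximation}
Without weights, Musco and Woodruff~\cite{mw17} obtained relative error for PSD matrices in sublinear time, and~\cite{bcw20} improved the query complexity. Distance matrices are studied in~\cite{bw18,ivww19,bcw20}. The PSD algorithms do not give Part~2 of Corollary~\ref{cor:regimes}, since $W\circ A$ need not be PSD and $W\circ UV^\top$ need not have low rank. As in~\cite{mw17}, our proof of Part~2 pays a factor $\sqrt n$ to pass from trace error to Frobenius error.

\subsection{Sampling for Numerical Linear Algebra}
Several of our steps adapt known techniques. Lemma~\ref{lem:objective} is leverage score sampling for regression~\cite{dmm06}. Lemma~\ref{lem:descent} is a variant of preconditioned stochastic gradient descent with leverage scores~\cite{ycrm16}. Lemma~\ref{lem:trial} extends the rejection sampler for PSD matrices of Bhattacharjee, Epperly, Musco and Tian~\cite{bemt26} to residuals under an envelope. Lemma~\ref{lem:base} uses adaptive length-squared sampling~\cite{fkv04,drvw06}. The distribution in Lemma~\ref{lem:q} is modeled on ridge leverage scores~\cite{cmm17}. Guessing a sample of an unknown distribution inside a sample of a dominating one is familiar from clustering~\cite{jks14}.

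\section{PRELIMINARY}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\|X\|_{\Wb}=\|\Wb\circ X\|_F$, so that
\[
f(X)\le\|X-A\|_{\Wb}^2\le\kappa f(X),\qquad \|A-B\|_{\Wb}^2\le\kappa\Lambda .
\]
The symbols $X_{I,*}$ and $X_{*,J}$ select rows and columns, and $X^\dagger$ is the pseudoinverse. We let $\tail_k(X)$ be the squared Frobenius distance from $X$ to the matrices of rank at most $k$. The rows of $U$ and $V$, viewed as column vectors, are $u_i$ and $v_j$. Empty classes are ignored. We may assume that $r\le n$ and that $\kappa$ and $1/\epsilon$ are integers.

All linear algebra is done exactly over the rationals, with a common denominator for each stored matrix. Orthonormal bases and singular vectors occur only in the analysis. Rational distributions are sampled by rejection from random bits. Cutting off these rejections adds at most $10^{-4}$ to the total failure probability.

\subsection{Block Subspaces}
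For a subspace $S\subseteq\R^n$, let $P_S$ be the orthogonal projector. The leverage scores of $S$ are
\[
\ell_i(S):=(P_S)_{i,i}=\max\{\xi_i^2:\xi\in S,\ \|\xi\|_2\le1\}.
\]
They sum to $\dim S$, grow with $S$, and add over orthogonal sums. If the rows of a matrix $R$ lie in $S$, then $\|R_{*,j}\|_2^2\le\ell_j(S)\|R\|_F^2$.

A \emph{left block subspace} has the form $S=\bigoplus_aS_a$ with $S_a\subseteq\R^{I_a}$. A \emph{right block subspace} has the form $T=\bigoplus_bT_b$ with $T_b\subseteq\R^{J_b}$. The \emph{block span} of a set of vectors is the span of their restrictions to the classes. We write $\ell_i(U)$ and $\ell_j(V)$ for the leverage scores of the left block span of the columns of $U$ and the right block span of the columns of $V$. Note that $\ell_j(V)=0$ exactly when $v_j=0$.

Let $S\otimes T$ be the space of matrices with columns in $S$ and rows in $T$. The maps $X\mapsto P_SX$ and $X\mapsto XP_T$ act block by block, so they commute with $X\mapsto\Wb\circ X$. Hence
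\begin{equation}\label{eq:entry}
\Wb_{i,j}^2X_{i,j}^2\le\ell_i(S)\,\ell_j(T)\,\|X\|_{\Wb}^2\qquad\text{for } X\in S\otimes T.
\end{equation}
By Pythagoras' theorem, every matrix $X$ also satisfies
\begin{equation}\label{eq:proj}
\|A-P_SA\|_{\Wb}^2\le\|A-P_SX\|_{\Wb}^2\le\|A-P_SA\|_{\Wb}^2+\|A-X\|_{\Wb}^2,
\end{equation}
and the same holds for right multiplication by $P_T$.

\subsection{Polynomial System Solver}
\begin{theorem}[\cite{r92,bpr96}; see {\cite[Chapters 13 and 14]{bpr06}}]\label{thm:solver}
Let $g$ be a polynomial in $v$ variables of degree at most $d$, where $d\ge2$. Suppose its coefficients have $H$-bit numerators and a common $H$-bit denominator.
\begin{enumerate}
\item The set $\{\tau\in\R:\exists z\ g(z)<\tau\}$ is described by sign conditions on integer univariate polynomials of degree $d^{O(v)}$ and bit size $Hd^{O(v)}$.
\item For an $H$-bit rational $\tau$, one can decide in time $d^{O(v)}\poly(H)$ whether $g(z)<\tau$ has a real solution. If so, one can compute in the same time a solution in real univariate representation, of degree $d^{O(v)}$ and bit size $Hd^{O(v)}$.
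\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:solver}
Let $g$ be as in Theorem~\ref{thm:solver} and nonnegative. Then $\inf g$ is zero or at least $2^{-Hd^{O(v)}}$. A rational point $z$ with $g(z)\le\inf g+2^{-H}$ can be found in time $d^{O(v)}\poly(H)$.
\end{lemma}
\begin{proof}
The number $\inf g$ is the boundary point of the set in the first item. It is therefore a root of a nonzero polynomial in the description, and Cauchy's root bound gives the first claim. For the second, binary search in $[0,g(0)+1]$ yields an algebraic point of value at most $\inf g+2^{-H-1}$. Its coordinates, and the gradient of $g$ within distance one of it, are bounded by $2^{Hd^{O(v)}}$. So it suffices to compute the point to $Hd^{O(v)}$ bits by univariate root refinement.
\end{proof}

\subsection{Sketching and Sampling Tools}
\begin{lemma}[{\cite[Section 4]{cw09}}]\label{lem:sketch}
There is an absolute integer constant $c\ge1$ with the following property. Let $M$ be a real matrix and $R$ a uniformly random sign matrix with $ck$ columns. With probability at least $1/2$, the projector $P$ onto the column space of $MR$ satisfies $\|M-PM\|_F^2\le2\tail_k(M)$.
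\end{lemma}

A \emph{left frame} of a matrix $X$ is a left block subspace $F$, given by spanning matrices $F_a\in\mathbb{Q}^{I_a\times ck}$, such that
\[
\|X-P_FX\|_{\Wb}^2\le2\inf_{\rank Y\le k}\|X-Y\|_{\Wb}^2 .
\]
\emph{Right frames} are defined symmetrically. If $Y$ has rank at most $k$, so does each strip $(\Wb\circ Y)_{I_a,*}$. Lemma~\ref{lem:sketch} therefore shows that every rational $X$ has a left frame with $F_a=(\Wb\circ X)_{I_a,*}R_a$ for sign matrices $R_a$. To find one with failure probability $10^{-5}$, we try $O(\log 2r)$ sign matrices per strip and keep the best.

\begin{lemma}[Sampled objective]\label{lem:objective}
Let $S,T$ be left and right block subspaces of dimension at most $D$, given by bases with $H$-bit entries, and let $\theta,\delta\in(0,1)$. In time $n\cdot\poly(D,\kappa,1/\theta,1/\delta,H,L)$ we can compute a function $\wh f(X)$ with the following properties. It is a nonnegative combination of $\lceil8\kappa D^4/(\theta^2\delta)\rceil$ terms $(X_{i,j}-A_{i,j})^2$. With probability at least $1-\delta$, there is a number $\mu$ such that
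\[
(1-\theta)f(X)\le\wh f(X)+\mu\le(1+\theta)f(X)\qquad\text{for all } X\in S\otimes T.
\]
\end{lemma}
\begin{proof}
The claim is trivial if $S$ or $T$ is zero. Otherwise draw $m=\lceil8\kappa D^4/(\theta^2\delta)\rceil$ independent positions from $\pi_{i,j}=\ell_i(S)\ell_j(T)/(\dim S\dim T)$. Let $\wh f(X)$ be the sample average of $W_{i,j}^2(X_{i,j}-A_{i,j})^2/\pi_{i,j}$.

Fix an orthonormal basis of $\{W\circ X:X\in S\otimes T\}$, a space of dimension at most $D^2$. Let $\phi_{i,j}$ be the vector of $(i,j)$ entries of the basis elements. By~\eqref{eq:entry}, $\|\phi_{i,j}\|_2^2\le\kappa D^2\pi_{i,j}$. Let $X^\circ$ minimize $f$ on $S\otimes T$ and put $R=W\circ(A-X^\circ)$, so that $\sum_{i,j}R_{i,j}\phi_{i,j}=0$.

Let $\Gamma$ and $\gamma$ be the sample averages of $\phi_{i,j}\phi_{i,j}^\top/\pi_{i,j}$ and $R_{i,j}\phi_{i,j}/\pi_{i,j}$. Their means are $I$ and $0$, and
\[
\E\|\Gamma-I\|_F^2\le\kappa D^4/m,\qquad \E\|\gamma\|_2^2\le\kappa D^2f(X^\circ)/m .
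\]
By Markov's inequality, with probability at least $1-\delta$ we have $\|\Gamma-I\|_F\le\theta/2$ and $\|\gamma\|_2\le\theta\sqrt{f(X^\circ)}/2$. Let $\xi$ be the coordinate vector of $W\circ(X-X^\circ)$, so that $f(X)=f(X^\circ)+\|\xi\|_2^2$. With $\mu=f(X^\circ)-\wh f(X^\circ)$ we get
\[
|\wh f(X)+\mu-f(X)|=|\xi^\top(\Gamma-I)\xi-2\xi^\top\gamma|\le\theta\big(\|\xi\|_2^2+f(X^\circ)\big)=\theta f(X).\qedhere
\]
\end{proof}

The last tool is needed only for PSD inputs. Randomly pivoted Cholesky starts with the residual $E=G$. In each step it draws $i$ with probability $E_{i,i}/\tr E$ and subtracts $E_{*,i}E_{i,*}/E_{i,i}$ from $E$. It stops early if $E=0$. We list eigenvalues $\lambda_l$ in decreasing order.

\begin{lemma}[{\cite[Theorem 5.1]{cetw}, with accuracy parameter $1$}]\label{lem:cholesky}
For every PSD matrix $G$ and integer $m\ge1$, the residual after $3m^2$ steps satisfies $\E\tr E\le2\sum_{l>m}\lambda_l(G)$.
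\end{lemma}

\section{WARMUP}\label{sec:warmup}

We first show that $O(k^2r)$ variables and degree four suffice for a constant-factor approximation.

\begin{lemma}\label{lem:quartic}
Let $F$ and $F'$ be left and right frames of $A$. For $ck\times k$ matrices of variables $Y_a$ and $Y'_b$, put $U_{I_a,*}=F_aY_a$ and $V_{J_b,*}=F'_bY'_b$. Then $g=f(UV^\top)$ is a polynomial of degree at most four in $2ck^2r$ variables, and $\OPT\le\inf g\le5\kappa\OPT$.
\end{lemma}
\begin{proof}
The lower bound is clear. For arbitrary $U,V$, the pair $(P_FU,P_{F'}V)$ has the stated form. Two applications of~\eqref{eq:proj} give
\begin{align*}
f(P_FUV^\top P_{F'})&\le\|A-P_FA\|_{\Wb}^2+\|A-AP_{F'}\|_{\Wb}^2+\|A-UV^\top\|_{\Wb}^2\\
&\le4\kappa\OPT+\kappa f(UV^\top).
\end{align*}
Now take the infimum over $U$ and $V$.
\end{proof}

To improve the constant to $1+\epsilon$ we must use the individual weights. We do so by gradient steps that look at few columns.

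\begin{definition}
A random vector $\sigma\in\R^n$ is a $\delta$-sampler for $V$ if
\[
\E\Big\|\sum_j(\sigma_j-1)\psi_j\Big\|_2^2\le\delta\sum_{j:\,v_j\ne0}\frac{\|\psi_j\|_2^2}{\ell_j(V)}
\]
for all $\psi_1,\dots,\psi_n\in\R^k$ such that $\psi_j=0$ whenever $v_j=0$.
\end{definition}

\begin{lemma}[Descent]\label{lem:descent}
Fix $U^0,V\in\R^{n\times k}$ and let $f_V=\min_Uf(UV^\top)$. Put $\Sigma_a=\sum_j\Wb_{i,j}^2v_jv_j^\top$, where $i$ is any element of $I_a$. Let $\sigma^1,\dots,\sigma^t$ be independent $\delta$-samplers for $V$, with $\delta\le1/(2\kappa)$. For $i\in I_a$ and $h\in[t]$ define
\begin{equation}\label{eq:descent}
u_i^h=u_i^{h-1}+\Sigma_a^\dagger\sum_j\sigma_j^hW_{i,j}^2\big(A_{i,j}-\langle u_i^{h-1},v_j\rangle\big)v_j .
\end{equation}
Then $\E f(U^tV^\top)-f_V\le \exp(-t/(2\kappa))\,f(U^0V^\top)+2\kappa\delta f_V$.
\end{lemma}
\begin{proof}
Fix $i\in I_a$. Let $f_i(u)=\sum_jW_{i,j}^2(A_{i,j}-\langle u,v_j\rangle)^2$, with minimum $f_i^*$. The matrix $H_i=\sum_jW_{i,j}^2v_jv_j^\top$ satisfies $\Sigma_a/\kappa\preceq H_i\preceq\Sigma_a$. Condition on $u=u_i^{h-1}$ and put
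\[
g_j=W_{i,j}^2(A_{i,j}-\langle u,v_j\rangle)v_j,\qquad g=\sum_jg_j,\qquad \wh g=\sum_j\sigma_j^hg_j .
\]
All these vectors lie in the range of $\Sigma_a$. For every $\xi\in\R^k$ we have $f_i(u+\xi)=f_i(u)-2g^\top\xi+\xi^\top H_i\xi$. Using $H_i\succeq\Sigma_a/\kappa$ and minimizing over $\xi$ gives
\[
f_i(u)-f_i^*\le\kappa\, g^\top\Sigma_a^\dagger g .
\]
Using $H_i\preceq\Sigma_a$ and $\xi=\Sigma_a^\dagger\wh g$ gives
\[
f_i(u_i^h)\le f_i(u)-g^\top\Sigma_a^\dagger g+(\wh g-g)^\top\Sigma_a^\dagger(\wh g-g).
\]

For $j\in J_b$ we have $\Sigma_a\succeq W_{i,j}^2\sum_{j'\in J_b}v_{j'}v_{j'}^\top$, and hence $W_{i,j}^2\,v_j^\top\Sigma_a^\dagger v_j\le\ell_j(V)$. The sampler property for $\psi_j=(\Sigma_a^\dagger)^{1/2}g_j$ then bounds the expectation of the last term by $\delta f_i(u)$. Therefore
\[
\E f_i(u_i^h)-f_i^*\le(1-1/\kappa+\delta)\,(f_i(u)-f_i^*)+\delta f_i^* .
\]
Since $1-1/\kappa+\delta\le1-1/(2\kappa)$, the lemma follows by iterating and summing over $i$.
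\end{proof}

\section{LOWER BOUND ON OPT}\label{sec:opt}

The next bound determines the precision we ask of the solver.

\begin{lemma}\label{lem:opt}
Let $\zeta:=2^{-L\cdot2^{c'k^2r}}/(5\kappa)$ for a sufficiently large absolute integer constant $c'\ge2$. If $\OPT>0$, then $\OPT\ge\zeta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:quartic} with frames built from sign matrices. Each entry of such a frame is a signed sum of $n$ products of two input numbers. Since $L\ge\log_2n$, the coefficients of $g$ have $O(L)$ bits over a common denominator. We have $\inf g\ge\OPT>0$, so Lemma~\ref{lem:solver} gives $\inf g\ge5\kappa\zeta$. Finally, $\OPT\ge\inf g/(5\kappa)$.
\end{proof}

From now on we measure errors in the unit
\[
\Delta:=\max\{\OPT+\Lambda/N,\ \zeta\},
\]
which the algorithm does not need to know. If $\Lambda>0$, then $\Lambda/N\ge2^{-3L}\ge\zeta$. So $\Delta=\OPT+\Lambda/N$, unless $\OPT=\Lambda=0$, in which case $\Delta\le2^{-L}$. To prove Theorem~\ref{thm:main}, it is enough to reach cost $\OPT+\epsilon\Delta$.

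\section{FEW IMPORTANT COLUMNS}\label{sec:columns}

In this section we construct a sampler for columns and show that it dominates the leverage scores of a near-optimal solution. Here $\poly$ denotes a fixed polynomial in $k,r,\kappa,\rho,L$. All dimensions and bit sizes to which we apply Lemma~\ref{lem:trial} are bounded by such a polynomial.

\subsection{Sampling from a Residual}

\begin{lemma}\label{lem:trial}
Let $S,T$ be left and right block subspaces of dimension at most $D$, where $D\ge1$. Suppose that $B,X\in S\otimes T$, that $X$ is given in factored form, and that $\|A-X\|_{\Wb}^2\le88\kappa N\Delta$. After $n\cdot\poly$ preprocessing we can run independent \emph{trials}, each in time $\poly$. A trial returns each position $(i,j)$ with probability
\[
\Wb_{i,j}^2(A_{i,j}-X_{i,j})^2/Z,\qquad\text{for some fixed } 0<Z\le400\kappa ND^2\Delta,
\]
and returns nothing otherwise.
\end{lemma}
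\begin{proof}
Compute all leverage scores and $\eta=\|X-B\|_{\Wb}^2$ from the factorizations. By the envelope and~\eqref{eq:entry},
\[
\Wb_{i,j}^2(A_{i,j}-X_{i,j})^2\le Z_{i,j}:=2\kappa x_iy_j+2\eta\,\ell_i(S)\ell_j(T).
\]
Let $Z=\sum_{i,j}Z_{i,j}$. Since $\Lambda\le N\Delta$, we have $\eta\le176\kappa N\Delta+2\kappa\Lambda\le178\kappa N\Delta$. Thus $Z\le2\kappa\Lambda+2\eta D^2\le400\kappa ND^2\Delta$.

The distribution $Z_{i,j}/Z$ is a mixture of two product distributions, so it can be sampled from prefix sums. Draw $(i,j)$, query $A_{i,j}$, and accept with probability $\Wb_{i,j}^2(A_{i,j}-X_{i,j})^2/Z_{i,j}$. If all $Z_{i,j}$ vanish, return nothing; the claim then holds with $Z=\Delta$.
\end{proof}

\subsection{Finding Frames}

\begin{lemma}\label{lem:base}
In time $(n+N)\cdot\poly$ we can compute block subspaces $S,T$ of dimension at most $D=\poly$, left and right block subspaces $F,F'$ with $ck$ spanning vectors per class, and a factored matrix $\wt A$. We have $B,\wt A\in S\otimes T$, and the rows of $\wt A$ lie in $F'$. With probability at least $1-2\cdot10^{-4}$,
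\begin{equation}\label{eq:base}
\max\big\{\|A-P_FA\|_{\Wb}^2,\ \|A-AP_{F'}\|_{\Wb}^2,\ \|A-\wt A\|_{\Wb}^2\big\}\le88\kappa\Delta .
\end{equation}
\end{lemma}
\begin{proof}
{\bf The procedure.} Put
\[
\tau=\lceil\log_2(2\kappa N)\rceil,\qquad \delta_0=10^{-4}/(4\tau),\qquad s_0=8kr/\delta_0,\qquad D=r\rho+\tau s_0 .
\]
Start with $X=B$, and let $S,T$ be the block spans of the two factors of $B$. Repeat the following round $\tau$ times.
\begin{enumerate}
\item Run trials for $X$ until $s_0$ positions have been returned. If $400\kappa ND^2s_0/\delta_0$ trials do not suffice, leave the loop.
\item For each returned $(i,j)\in I_a\times J_b$, add $A_{I_a,j}$ to $S_a$ and $A_{i,J_b}$ to $T_b$.
\item Apply Lemma~\ref{lem:objective} with $\Wb$ in place of $W$, $\theta=1/3$ and $\delta=\delta_0$. Replace $X$ by a minimizer of the sampled objective over $S\otimes T$.
\end{enumerate}
The spanning vectors of $S$ and $T$ consist of input numbers, so bit sizes do not compound over the rounds.

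{\bf One round.} Let $e=\|A-X\|_{\Wb}^2$ at the start of the round. When Lemma~\ref{lem:objective} succeeds, Step~3 minimizes $\|A-X\|_{\Wb}^2$ over $S\otimes T$ up to a factor $2$. Since $B\in S\otimes T$, we maintain $e\le2\kappa\Lambda$, so Lemma~\ref{lem:trial} applies. If $e>\Delta$, Step~1 needs $s_0Z/e\le400\kappa ND^2s_0$ trials in expectation. It then leaves the loop with probability at most $\delta_0$.

Suppose that Step~1 returns $s_0$ positions. They are independent, with distribution $\Wb_{i,j}^2(A_{i,j}-X_{i,j})^2/e$. Fix $b$, and put $M=(\Wb\circ A)_{*,J_b}$ and $R=(\Wb\circ(A-X))_{*,J_b}$. Let $Q\in\R^{n\times k}$ hold $k$ orthonormal top left singular vectors of $M$. Define
\[
\Theta=\frac1{s_0}\sum_{\text{returned }(i,j):\ j\in J_b}\frac{e}{\|R_{i,*}\|_2^2}\,Q_{i,*}^\top R_{i,*}.
\]
Then $\E\Theta=Q^\top R$ and $\E\|\Theta-Q^\top R\|_F^2\le e\|Q\|_F^2/s_0=ke/s_0$. The rows of $M-R$ and of $\Theta$ lie in the enlarged space $T_b$. Hence
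\[
\|M-MP_{T_b}\|_F^2\le\big\|M-Q\big(Q^\top(M-R)+\Theta\big)\big\|_F^2=\tail_k(M)+\|Q^\top R-\Theta\|_F^2 .
\]

Now sum over $b$. The tails add up to at most $\kappa\OPT$. By Markov's inequality, the remaining terms add up to at most $e/8$, except with probability $\delta_0$. So $\|A-AP_T\|_{\Wb}^2\le\kappa\OPT+e/8$, and symmetrically $\|A-P_SA\|_{\Wb}^2\le\kappa\OPT+e/8$. By~\eqref{eq:proj}, the new error is at most
\[
2\|A-P_SAP_T\|_{\Wb}^2\le4\kappa\OPT+e/2 .
\]

{\bf All rounds.} Each round has four bad events, each of probability at most $\delta_0$. Suppose that none occurs. If we leave the loop early, then $e\le\Delta$. Otherwise the final error is at most $8\kappa\OPT+2^{-\tau}\kappa\Lambda$. In both cases $\|A-X\|_{\Wb}^2\le8\kappa\Delta$.

{\bf Compression.} Compute left and right frames $F,F'$ of $X$ from sign matrices. This takes time $n\cdot\poly$, because $X$ is factored. The construction gives $F'\subseteq T$, so $\wt A:=XP_{F'}$ lies in $S\otimes T$. We have
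\[
\inf_{\rank Y\le k}\|X-Y\|_{\Wb}^2\le16\kappa\Delta+2\kappa\OPT\le18\kappa\Delta .
\]
Hence $\|A-P_FX\|_{\Wb}^2$ and $\|A-XP_{F'}\|_{\Wb}^2$ are at most $2\cdot8\kappa\Delta+2\cdot36\kappa\Delta=88\kappa\Delta$. The first inequality of~\eqref{eq:proj} completes the proof.
\end{proof}

From now on we fix the output of Lemma~\ref{lem:base} and assume~\eqref{eq:base}. Write
\[
e_j=\sum_i\Wb_{i,j}^2(A_{i,j}-\wt A_{i,j})^2,\qquad e(J_b)=\sum_{j\in J_b}e_j .
\]

\begin{lemma}\label{lem:q}
For each $b$, we can draw $j\in J_b$ in time $(n+N)\cdot\poly$ from a distribution $(q_j)_{j\in J_b}$ with
\[
q_j\ge\frac1{2ck}\Big(\ell_j(F')+\frac{e_j}{e(J_b)+\Delta/r}\Big).
\]
\end{lemma}
\begin{proof}
With probability $1/2$, choose each $j$ with probability $\ell_j(F')/(ck)$. Otherwise run $m=400\kappa ND^2r$ trials for $\wt A$, and take the column of the first returned position whose column lies in $J_b$. If no column has been chosen, output a fixed element of $J_b$.

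Suppose $e_j>0$. Since $1-(1-\xi)^m\ge m\xi/(1+m\xi)$ for $\xi\in[0,1]$, the second branch outputs $j$ with probability at least
\[
\frac{e_j}{e(J_b)}\Big(1-\big(1-e(J_b)/Z\big)^m\Big)\ge\frac{e_j}{e(J_b)+Z/m}\ge\frac{e_j}{e(J_b)+\Delta/r}.\qedhere
\]
\end{proof}

The algorithm only draws from $q$. It never needs the values $q_j$.

\subsection{A Solution with Dominated Leverage Scores}

The factor $K$ in the next lemma does not depend on $r$, $\rho$ or $n$. This is what keeps the final exponent linear in $r$.

\begin{lemma}\label{lem:dominate}
Let $\theta\in(0,1)$ and $K=8000\,ck^2\kappa^2/\theta^2$. There are $U,V\in\R^{n\times k}$ such that
\[
f(UV^\top)\le\OPT+5\theta\Delta\qquad\text{and}\qquad \ell_j(V)\le Kq_j\quad\text{for all } j.
\]
\end{lemma}
\begin{proof}
Choose $U,V^*$ with $f(UV^{*\top})\le\OPT+\theta\Delta\le2\Delta$, such that $V^*$ is optimal for $U$. Fix $b$, and abbreviate $\ell_j=\ell_j(F')$. Let $\Omega=\diag(\Wb_{*,j})$ for $j\in J_b$, and let $P$ be the projector of $\R^{J_b}$ onto the span of $F'_b$. Put
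\[
R=\Omega\,(UV^{*\top}-\wt A)_{*,J_b},\qquad m_b=\|R\|_F^2 .
\]
By~\eqref{eq:base}, $\sum_bm_b\le4\kappa\Delta+176\kappa\Delta=180\kappa\Delta$.

{\bf Step 1: every column of $R$ is small.} Let $\Pi$ project onto the column space of $\Omega U$. The matrix $(I-\Pi)\Omega\wt A_{*,J_b}=-(I-\Pi)R$ has rows in the span of $F'_b$ and squared norm at most $m_b$. Its column $j$ therefore has squared norm at most $\ell_jm_b$. So some $v\in\R^k$ satisfies
\[
\|\Omega(Uv-A_{*,j})\|_2^2\le2\ell_jm_b+2e_j .
\]
The vector $v_j^*$ is optimal for column $j$ under the weights $W$. It thus satisfies the same bound with an extra factor $\kappa$. Consequently,
\[
\|R_{*,j}\|_2^2\le4\kappa(\ell_jm_b+e_j)+2e_j\le6\kappa(\ell_jm_b+e_j).
\]
Let $Y=R(I-P)$. Column $j$ of $RP$ has squared norm at most $\ell_jm_b$, so
\begin{equation}\label{eq:Y}
\|Y_{*,j}\|_2^2\le14\kappa(\ell_jm_b+e_j).
\end{equation}
Since the rows of $\wt A$ lie in $F'$, we have $Y=\Omega U(V^*_{J_b,*})^\top(I-P)$. In particular $\rank Y\le k$.

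{\bf Step 2: remove the weak directions of $Y$.} Put
\[
\lambda_b=\frac{\theta^2\,(m_b+e(J_b)+\Delta/r)}{269\,k\kappa}>0 .
\]
Then $\sum_bk\lambda_b\le\theta^2\Delta$, because $180+88+1=269$. Let $H$ be the span of the right singular vectors of $Y$ whose squared singular value is at least $\lambda_b$. It is orthogonal to the span of $F'_b$. Define $V_{J_b,*}=(P+P_H)V^*_{J_b,*}$. Then
\[
\big\|\Omega U\big((V^*-V)_{J_b,*}\big)^\top\big\|_F^2=\|Y(I-P_H)\|_F^2\le k\lambda_b .
\]
Summing over $b$ gives $\|U(V^*-V)^\top\|_{\Wb}^2\le\theta^2\Delta$. By the triangle inequality,
\[
f(UV^\top)\le f(UV^{*\top})+2\sqrt2\,\theta\Delta+\theta^2\Delta\le\OPT+5\theta\Delta .
\]

{\bf Step 3: leverage scores.} The singular value decomposition of $Y$ gives $\lambda_b\ell_j(H)\le\|Y_{*,j}\|_2^2$. By~\eqref{eq:Y} and Lemma~\ref{lem:q},
\[
\ell_j(V)\le\ell_j+\ell_j(H)\le\frac{4000\,k\kappa^2}{\theta^2}\Big(\ell_j+\frac{e_j}{e(J_b)+\Delta/r}\Big)\le Kq_j .\qedhere
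\]
\end{proof}

\section{RECOVER A SOLUTION}\label{sec:recover}

We use the parameters
\[
\theta=10^{-5}\epsilon,\qquad \delta=\frac{\theta}{4\kappa},\qquad t=\lceil2\kappa\ln(90\kappa/\theta)\rceil,\qquad s=k/\delta,
\]
and take $K$ from Lemma~\ref{lem:dominate}.

\begin{lemma}\label{lem:halfstep}
Suppose $f(UV^\top)\le2\Delta$. Run~\eqref{eq:descent} from $U^0=P_FU$ with independent $\delta$-samplers for $V$. With probability at least $1-10^{-4}$,
\[
f(U^tV^\top)\le f(UV^\top)+\epsilon\Delta/5 .
\]
The same holds with rows and columns exchanged, starting from $V^0=P_{F'}V$.
\end{lemma}
\begin{proof}
By~\eqref{eq:proj} and~\eqref{eq:base}, $f(U^0V^\top)\le88\kappa\Delta+\kappa f(UV^\top)\le90\kappa\Delta$. Also $f_V\le f(UV^\top)\le2\Delta$. By Lemma~\ref{lem:descent}, the nonnegative variable $f(U^tV^\top)-f_V$ has mean at most $2\theta\Delta$. Markov's inequality gives the claim.
\end{proof}

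\subsection{The Algorithm}

We write $z$ for the vector of all variables introduced below.

\begin{enumerate}
\item {\bf Frames.} Run the algorithm of Lemma~\ref{lem:base}.

\item {\bf Pools.} A \emph{slot} is a triple $(h,b,l)$ with $h\in[t]$, $J_b\ne\emptyset$ and $l\in[s]$. Let $\nu\le tsr$ be the number of slots. For each slot, make $m=\lceil8K\ln(10^4\nu)\rceil$ independent draws from $J_b$ using Lemma~\ref{lem:q}. Write $j(\omega)$ for the column given by the draw $\omega$, and $\mathcal P_h$ for the set of draws in slots with first coordinate $h$. A \emph{list} selects one draw from every slot. Pick $20(2K)^\nu$ independent uniformly random lists.

\item {\bf Left factor.} For each $a$, introduce a $ck\times k$ matrix $Y_a$ and a $k\times k$ matrix $M_a$ of variables. For each draw $\omega$, introduce a scalar variable $\alpha_\omega$ and a vector $\xi_\omega$ of $k$ variables. Set $U^0_{I_a,*}=F_aY_a$. For $i\in I_a$ and $h\in[t]$, set
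\begin{equation}\label{eq:symbolic}
u_i^h=u_i^{h-1}+M_a\sum_{\omega\in\mathcal P_h}\alpha_\omega W_{i,j(\omega)}^2\big(A_{i,j(\omega)}-\langle u_i^{h-1},\xi_\omega\rangle\big)\xi_\omega .
\end{equation}
Expand $\mathbf U(z):=U^t$ in monomials. Let $S^*$ be the left block span of the columns of its coefficient matrices.

\item {\bf Right factor.} For each $h\in[t]$, draw $s'=\dim S^*/\delta$ independent rows from $\pi'_i=\ell_i(S^*)/\dim S^*$. Let $\sigma_i^h$ be the number of times $i$ was drawn divided by $s'\pi'_i$, and let it be zero for rows not drawn. For each $b$, introduce a $ck\times k$ matrix $Y'_b$ and a $k\times k$ matrix $M'_b$ of variables. Set $V^0_{J_b,*}=F'_bY'_b$. For $j\in J_b$ and $h\in[t]$, set
\[
v_j^h=v_j^{h-1}+M'_b\sum_i\sigma_i^hW_{i,j}^2\big(A_{i,j}-\langle u_i^t,v_j^{h-1}\rangle\big)u_i^t .
\]
Expand $\mathbf V(z):=V^t$ in monomials. Let $T^*$ be the right block span of the columns of its coefficient matrices.

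\item {\bf Objective.} Apply Lemma~\ref{lem:objective} to $S^*,T^*$ with accuracy $\theta$ and failure probability $10^{-4}$. Form the nonnegative polynomial $g(z)=\wh f(\mathbf U(z)\mathbf V(z)^\top)$.

\item {\bf Solve.} For each list picked in Step~2, set $\alpha_\omega=0$ and $\xi_\omega=0$ for all draws outside the list. Minimize $g$ over the remaining variables to additive error $\theta\zeta$, using Lemma~\ref{lem:solver}. Among the points found, let $\wh z$ have the smallest value of $g$. Output $\mathbf U(\wh z)$ and $\mathbf V(\wh z)$.
\end{enumerate}

\subsection{Analysis}

Fix $U,V$ from Lemma~\ref{lem:dominate}. They do not depend on the random choices made after Step~1. Call a list \emph{good} if some assignment $z$, with $\alpha_\omega=0$ and $\xi_\omega=0$ outside the list, satisfies
\[
f(\mathbf U(z)V^\top)\le\OPT+(5\theta+\epsilon/5)\Delta .
\]
Whether a list is good depends only on the columns it selects.

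\begin{lemma}\label{lem:good}
With probability at least $1-4\cdot10^{-4}$, Step~2 picks a good list.
\end{lemma}
\begin{proof}
{\bf Ideal lists.} Let $k_b=\rank V_{J_b,*}$. For $j\in J_b$, put $\pi_j=\ell_j(V)/k_b$ if $k_b>0$, and $\pi_j=q_j$ if $k_b=0$. Then $\pi$ is a distribution on each class, and $\pi_j\le Kq_j$.

Suppose that the columns of a list are drawn independently from $\pi$. For the draws in the list, set $\xi_\omega=v_{j(\omega)}$ and $\alpha_\omega=1/(s\pi_{j(\omega)})$. Set $M_a=\Sigma_a^\dagger$, and choose the $Y_a$ so that $U^0=P_FU$. Then~\eqref{eq:symbolic} becomes~\eqref{eq:descent}, with the weight of column $j$ in step $h$ equal to its number of occurrences divided by $s\pi_j$.

These weights form independent $\delta$-samplers for $V$. Indeed, the weighted sum of the $\psi_j$ has mean $\sum_j\psi_j$, and its variance is at most
\[
\sum_{j:\,v_j\ne0}\frac{\|\psi_j\|_2^2}{s\pi_j}\le\frac ks\sum_{j:\,v_j\ne0}\frac{\|\psi_j\|_2^2}{\ell_j(V)} .
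\]
By Lemma~\ref{lem:halfstep}, such a list is good with probability at least $1-10^{-4}$.

{\bf Actual lists.} For the analysis, mark each draw $\omega$ independently with probability $\pi_{j(\omega)}/(Kq_{j(\omega)})$. Overall, a draw is marked with probability $1/K$. Conditioned on which draws are marked, the marked columns are independent with distribution $\pi$.

By the Chernoff bound, every slot has at least $m/(2K)$ marked draws, except with probability $\nu\exp(-m/(8K))\le10^{-4}$. Condition on such a set of marks. Every list of marked draws is distributed as an ideal list. By Markov's inequality, at least half of these lists are good, except with probability $2\cdot10^{-4}$. The good lists then form at least a $(2K)^{-\nu}/2$ fraction of all lists. Step~2 misses them with probability at most $\exp(-10)<10^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Correctness.} Fix a good list picked in Step~2 and an assignment that witnesses it. Let $U'$ be the resulting value of $\mathbf U$. Then $f(U'V^\top)\le2\Delta$, and $U'$ is fixed before Step~4.

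The columns of $U'$ lie in the block subspace $S^*$, so $\ell_i(U')\le\ell_i(S^*)$. The variance calculation in Lemma~\ref{lem:good} shows that the vectors $\sigma^h$ of Step~4 are $\delta$-samplers for $U'$. Choose the $Y'_b$ so that $V^0=P_{F'}V$, and set $M'_b=(\sum_i\Wb_{i,j}^2u'_iu_i'^\top)^\dagger$ for $j\in J_b$. Call the full assignment $z^*$. By the transposed form of Lemma~\ref{lem:halfstep}, except with probability $10^{-4}$, the matrix $X^*=\mathbf U(z^*)\mathbf V(z^*)^\top$ satisfies
\[
f(X^*)\le\OPT+(5\theta+2\epsilon/5)\Delta\le2\Delta .
\]

Every matrix $\mathbf U(z)\mathbf V(z)^\top$ lies in $S^*\otimes T^*$. So, except with probability $10^{-4}$, the conclusion of Lemma~\ref{lem:objective} applies to all of them. The point $z^*$ is feasible in one of the minimizations of Step~6. For $\wh X=\mathbf U(\wh z)\mathbf V(\wh z)^\top$ we thus have
\[
(1-\theta)f(\wh X)\le g(\wh z)+\mu\le g(z^*)+\mu+\theta\zeta\le(1+\theta)f(X^*)+\theta\Delta .
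\]
Hence $f(\wh X)\le f(X^*)+6\theta\Delta\le\OPT+\epsilon\Delta$, which suffices by Section~\ref{sec:opt}.

In units of $10^{-4}$, the failure probabilities are $2$ for Lemma~\ref{lem:base}, $4$ for Lemma~\ref{lem:good}, $2$ for the events above, and $1$ for sampling from random bits. Their sum is below $10^{-3}$.

{\bf Running time of the construction.} Write $\lambda=\log_2(\kappa/\epsilon)\ge1$, so that $t=O(\kappa\lambda)$. The degree of $\mathbf U$ is at most $4t+1$, and that of $\mathbf V$ is at most $1+t(8t+3)$. So $g$ has degree at most $d=O(t^2)$. There are $\poly(kr\kappa/\epsilon)$ variables in total. The number of monomials of degree at most $d$ is therefore at most
\[
D^*=(kr\kappa/\epsilon)^{O(t^2)}\le(2kr)^{O(\kappa^2\lambda^3)} .
\]
The dimensions of $S^*$ and $T^*$ are at most $krD^*$.

Each coefficient is a polynomial of degree $O(t^2)$ in the input entries, the frame entries and the sampling weights. Its numerator and the common denominator have $\poly(D^*,\rho,L)$ bits. Apart from picking the lists, Steps~1 to~5 thus take time $(n+N)\poly(D^*,\rho,L)$.

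{\bf Running time of the search.} We have $\nu=O(kr\kappa^2\lambda/\epsilon)$ and $\log K=O(\log k+\lambda)$. So the number of lists is $2^{O(k^2r\kappa^2\lambda^2/\epsilon)}$. Restricted to one list, $g$ has
\[
v=O(k^2r+k\nu)=O(k^2r\kappa^2\lambda/\epsilon)
\]
variables. Moreover $\log d=O(\lambda)$ and $\log(1/(\theta\zeta))=L\cdot2^{O(k^2r)}+O(\lambda)$. By Lemma~\ref{lem:solver}, Step~6 takes time $2^{O(k^2r\kappa^2\lambda^2/\epsilon)}\poly(D^*,\rho,L)$. Since $2kr\le2^{k^2r}$, the stated running time follows with $C=O(\kappa^2\lambda^3/\epsilon)$.

Finally, $\mathbf U(\wh z)$ is the product of the $n\times kD^*$ matrix of its coefficients and a $kD^*\times k$ matrix of monomial values. The same holds for $\mathbf V(\wh z)$. After enlarging $C$ by a constant factor, this gives the claims about the output.
\end{proof}

\section{DENSE REGIMES AND A QUERY LOWER BOUND}\label{sec:regimes}

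\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
In each part we find an envelope and an integer $N$ with $\Lambda/N\le\OPT$. The rank and bit size of the envelope will be $n^{o(1)}$. We then apply Theorem~\ref{thm:main} with $\epsilon/2$, and choose $c_0$ so that $2^{Ck^2r}\le n$. The time is $(n+N)\cdot n^{o(1)}$. If $k^2r=o(\log n)$, multiplying out the factors takes time $n^{1+o(1)}$.

{\bf Proof of Part 1.} Let $B$ be the given matrix, $x=y=0$ and $N=1$. In the setting of~\cite{llss25}, take $\Wb=W$. Group the rows that agree in both $W$ and $W\circ A$, and do the same for the columns. There are at most $r^2p$ groups on each side. Let $B_{i,j}$ be the entry of $A$ at the representatives of the groups of $i$ and $j$. This gives a factorization with inner dimension at most $r^2p$, and $B_{i,j}=A_{i,j}$ whenever $W_{i,j}>0$.

{\bf Proof of Part 2.} Let $\rho_0$ be the inner dimension of $B_0$. Put $k'=k+\rho_0$, $m=k'r^2$ and $\Omega=\diag(\sqrt{W_{i,i}})$. The sets $Q=I_a\cap J_b$ partition $[n]$ into at most $r^2$ cells. On $Q\times Q$, the matrix $\Wb$ equals a constant $w_Q$, and $W_{i,i}\le w_Q$ for $i\in Q$. If $\rank X\le k$, then $\rank(X-B_0)\le k'$. Counting only the blocks $Q\times Q$ therefore gives
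\[
\sum_Qw_Q^2\sum_{l>k'}\lambda_l(G_{Q,Q})^2\le\kappa\OPT .
\]

Write $G$ as the Gram matrix of vectors $g_1,\dots,g_n$. Let $H$ be the sum, over all cells $Q$, of a best-fit subspace of dimension at most $k'$ for $(g_i)_{i\in Q}$. Then $\dim H\le m$. Since $\Omega G\Omega$ is the Gram matrix of the vectors $\sqrt{W_{i,i}}\,g_i$,
\[
\sum_{l>m}\lambda_l(\Omega G\Omega)\le\sum_iW_{i,i}\operatorname{dist}(g_i,H)^2\le\sum_Qw_Q\sum_{l>k'}\lambda_l(G_{Q,Q})\le\sqrt{n\kappa\OPT}.
\]
The last step is the Cauchy--Schwarz inequality on at most $n$ terms.

Run $3m^2$ steps of randomly pivoted Cholesky on $\Omega G\Omega$. With pivot set $\mathcal I$, the residual is $\Omega E\Omega$, where
\[
E=G-G_{*,\mathcal I}\,G_{\mathcal I,\mathcal I}^{-1}\,G_{\mathcal I,*}\succeq0 .
\]
The pivot probabilities are proportional to $W_{i,i}E_{i,i}$. So the computation is rational, reads only the diagonals and the pivot columns, and takes time $n\cdot\poly(m,L)$. By Lemma~\ref{lem:cholesky} and Markov's inequality, $\sum_iW_{i,i}E_{i,i}\le1000\sqrt{n\kappa\OPT}$ with probability at least $0.998$.

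Put $B=B_0\pm(G-E)$, $y_i=W_{i,i}E_{i,i}$ and $x=\beta y$. This is an envelope, because $W_{i,j}^2E_{i,j}^2\le\beta W_{i,i}W_{j,j}E_{i,i}E_{j,j}$. Its mass is at most $10^6\beta\kappa n\OPT$, so we take $N=\lceil10^6\beta\kappa n\rceil$.

{\bf Proof of Part 3.} Take $B=0$, let $x$ and $y$ be all-ones vectors, and put $N=\lceil n^{2-\alpha}\rceil$.

{\bf Proof of Part 4.} Read all of $A$ and compute a left frame $F$ of it. The matrix $B=P_FA$ has rank at most $ckr$, and $\eta:=\|A-B\|_{\Wb}^2\le2\kappa\OPT$. Take $x_i=\eta$, $y_j=1$ and $N=2\kappa n^2$.
\end{proof}

Part~2 also covers squared Euclidean distance matrices $A_{i,j}=\|\xi_i-\xi_j\|_2^2$ in any dimension. For these, $A=B_0-G$ with $(B_0)_{i,j}=A_{i,1}+A_{1,j}$ and $G_{i,j}=2\langle\xi_i-\xi_1,\xi_j-\xi_1\rangle$.

The term $n$ in Theorem~\ref{thm:main} is needed to write the output. A standard hidden-block argument shows that the term $N$ is needed too.

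\begin{theorem}\label{thm:lower}
Let $36\le N\le n^2$ and $k=1$, and let $W$ be the all-ones matrix. Take the envelope with $B=0$ and all-ones $x,y$, so that $\Lambda=n^2$. Any algorithm that reaches cost $(1+\epsilon)\OPT+\Lambda/N$ with probability $2/3$ makes $\Omega(N)$ queries. This holds even for $0/1$ matrices $A$ with two distinct rows and two distinct columns.
\end{theorem}
\begin{proof}
Let $h=\lceil2n/\sqrt N\rceil$ and $m=\lfloor n/h\rfloor$, so that $m\ge\lfloor\sqrt N/3\rfloor\ge2$. Fix a grid of $m^2$ disjoint $h\times h$ squares. Let $A$ be the indicator matrix of a uniformly random square. Then $\OPT=0$. Two such matrices are at Frobenius distance $\sqrt2h>2\sqrt{\Lambda/N}$, so an output is correct for at most one of them.

Fix the random bits of an algorithm that makes at most $T$ queries, and follow the run in which every answer is zero. This run touches at most $T$ squares. On every other square the algorithm gives the output of this run. Its success probability is therefore at most $(T+1)/m^2$, which forces $T=\Omega(N)$.
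\end{proof}

For $N=n^2$, this shows that few distinct rows and columns alone do not permit subquadratic time. It also shows that the condition on $W$ in Part~2 cannot be dropped. To see this, place the hard instance in an off-diagonal block of a symmetric matrix with a large diagonal, and let $W$ be the indicator of that block. Neither conclusion depends on $\OPT$ being zero. Appending a row and a column whose only nonzero entry is a diagonal $1/2$ makes $\OPT=1/4$, and a $2$-approximation must still identify the square.

\section{CONCLUSION}\label{sec:conclusion}

Almost linear time for weighted low-rank approximation does not depend on exact repetition. It is enough that the weights are close to a block pattern and that the data has an envelope of mass $n^{1+o(1)}\OPT$. More generally, an envelope of mass $\Lambda$ yields relative error in time governed by $n+\Lambda/\OPT$, given a bound on this ratio. This covers the regime of~\cite{llss25} as well as natural classes of full-rank inputs.

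\section{LIMITATIONS}

The constants are large, and the algorithm is not meant for practical use. The exponent grows polynomially with $\kappa$ and $1/\epsilon$, and we have not optimized this dependence. The pattern must be supplied, and the zeros of $W$ must fill whole blocks of it. Scattered missing entries are therefore not covered.

\section{SOCIETAL IMPACT}

The results are mathematical and involve no data or experiments. We see no specific risk arising from them.

\end{document}
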